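\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\border}{border}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}

\title{Expander Decomposition from the Signs of a Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expander decompositions can be computed in near-linear time with random walks. The analysis by Hanauer, Henzinger, M\"unk, R\"acke, and V\"otsch follows a walk on a shrinking graph and relies on Cheeger's inequality and on the trimming theorem of Saranurak and Wang. We give a short, self-contained proof of their theorem that needs none of these. We put independent Cauchy values on the vertices, average them by a lazy random walk, and cut according to the signs. If no sample gives a balanced sparse cut, a vote among the samples and a greedy raising of vertex heights produce a large expander.

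The algorithm finds a $\phi$-expander decomposition with $\bigO(\sqrt{\phi}\,m\log^{3/2}m)$ cut edges in time $\bigO(m\log^2 n/\phi^2)$, which improves both bounds of the original theorem.
\end{abstract}

\section{Introduction}

Many fast graph algorithms begin by splitting their input into well-connected parts. A graph is a \emph{$\phi$-expander} if the number of edges in every cut is at least $\phi$ times the volume of the smaller side. An \emph{expander decomposition} partitions a graph into such expanders and leaves few edges between them. Repeatedly contracting the parts gives the \emph{expander hierarchy}~\cite{GRST}.

Hanauer et al.~\cite{HHMRV} made this hierarchy practical by finding cuts with random walks. Their main theorem states that a random-walk-based algorithm computes, with high probability, a $\phi$-expander decomposition with $\bigO(\sqrt{\phi}\,m\log^{5/2}m)$ cut edges in time $\bigO(m\log^{7/2}n/\phi^{5/2})$.

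The difficulty in such a theorem is that a sparse cut may be too unbalanced to recurse on. The procedure of~\cite{HHMRV} removes unbalanced cuts while the walk is running. Its analysis has to show that a potential, defined on the entire matrix of transition probabilities, drops whether or not a cut is removed. What remains at the end is only a near expander, and a separate trimming theorem~\cite{SW} is needed to obtain a true one.

\paragraph{Contributions.}
We prove the theorem of~\cite{HHMRV}, with better bounds, by a simpler argument in two steps.

First, we run $\bigO(\log n)$ \emph{independent} walks on a \emph{fixed} graph. They start from Cauchy values, because a weighted average of independent standard Cauchy variables is again standard Cauchy. Hence few values are close to zero at any given time. On the other hand, an edge between a clearly positive and a clearly negative value causes cancellation in the next step. It follows that at a typical time the signs define a cut with few edges. If none of these cuts is balanced, then the vertices that are rarely on the smaller side are well connected to each other.

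Second, we turn this set of vertices into a true expander by a trimming rule that only increments vertex heights. Its analysis consists of using one identity twice.

The only outside facts we use are the stability of the Cauchy distribution, Markov's inequality, and a Chernoff bound. The proof involves no eigenvalues, no cut-matching game, and no flow subroutine. It also yields the second theorem of~\cite{HHMRV}, on their cut procedure (Appendix~\ref{sec:original}).

\section{Related Work}

Spielman and Teng~\cite{ST} find balanced sparse cuts by repeatedly running local random walks, and Orecchia et al.~\cite{OSV} do so with heat kernels that are adapted from round to round. Neither method certifies by itself that the larger side of an unbalanced cut induces an expander.

Saranurak and Wang~\cite{SW} obtain this guarantee. They adapt the cut-matching game~\cite{KRV} so that it continues after unbalanced cuts, and trim the result with a dynamic version of push-relabel. This gives $\bigO(\phi m\log^3m)$ cut edges in time $\bigO(m\log^4m/\phi)$. Agassy et al.~\cite{ADK} save a logarithmic factor in the number of edges, and Chen et al.~\cite{CMPS} trim with logarithmically many flow computations. Vaughn~\cite{Vaughn} recently gave a faster game with $\bigO(\log n)$ rounds, analyzed through mutual information and a spectral potential. Henzinger et al.~\cite{HMR} use semidefinite programming and fair cuts~\cite{LNPS} for an oracle with the same two outcomes as our Theorem~\ref{thm:cut}. These flow-based methods achieve a cut bound linear in $\phi$, which neither \cite{HHMRV} nor this paper does. In return, each has to analyze an adaptive sequence of flow problems. Henzinger et al.\ also mention a refinement of~\cite{HHMRV} by M\"unk, which we have not seen.

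Several of our ingredients are known. Indyk~\cite{Indyk} used Cauchy projections, and their truncation, to estimate $\ell_1$-distances, and Li et al.~\cite{LSH} studied the signs of such projections. Our telescoping argument is modeled on the entropy method for comparing walks from adjacent vertices~\cite{BDKY}. The escape probability bound in Lemma~\ref{lem:linked} is standard~\cite{ST}. Chakraborti et al.~\cite{CKKKL} proved the related structural fact that a regular graph with many well-mixing vertices contains a large expander.

The recursion and the idea of turning cut edges into sources are due to~\cite{SW}. Heights and level cuts come from push-relabel~\cite{GT,HRW}, and flows determined by height differences appear in flow diffusion~\cite{FWY}. Inequalities~\eqref{eq:removed} and~\eqref{eq:kept} below are of the kind that fair cuts provide, and \cite{HMR} likewise routes flow from leftover vertices into a well-connected set. Our contribution is the sign cut with its vote, and the direct way of obtaining these two inequalities.

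\section{Preliminaries}

The input is a simple undirected graph with $n$ vertices and $m$ edges. Isolated vertices form parts of their own, so we assume there are none. For a graph $G=(V,E)$ let $d_v$ be the degree of $v$, and let $E(X,Y)$ be the set of edges between disjoint sets $X$ and $Y$. For $S\subseteq V$ we write $\bar S=V\setminus S$, $\vol(S)=\sum_{v\in S}d_v$, and $\border(S)=|E(S,\bar S)|$.

Let $0<\phi\le1$. The graph is a \emph{$\phi$-expander} if $\border(S)\ge\phi\min\{\vol(S),\vol(\bar S)\}$ for all $S\subseteq V$. The graph $G\{U\}$ arises from the subgraph induced by $U$ by restoring all degrees with self-loops, each of which adds $1$ to the degree. A \emph{$\phi$-expander decomposition} is a partition of $V$ such that $G\{U\}$ is a $\phi$-expander for every part $U$.

Our subroutines run on graphs of the form $G\{U\}$, which we call \emph{pieces}. When describing them, we write $G=(V,E)$ for the current piece and $M=\vol(V)$ for its volume. The symbols $n$ and $m$ always refer to the input, so $|V|\le M\le 2m\le n^2$.

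Let $N(v)$ be the multiset of the $d_v$ neighbors of $v$, where a loop contributes $v$ itself. The transition matrix $P$ of the \emph{lazy random walk} acts on $x\in\mathbb{R}^V$ by
\[
(Px)_v=\frac1{d_v}\sum_{u\in N(v)}\frac{x_u+x_v}{2}.
\]
Row $v$ of $P^t$ is the distribution of a walk from $v$ after $t$ steps. The distribution $(d_v/M)_{v\in V}$ is stationary.

A \emph{standard Cauchy} variable $Z$ has density $1/(\pi(1+z^2))$. It is \emph{$1$-stable}: if $\xi$ has independent standard Cauchy entries and $a$ is a fixed vector, then $a^\top\xi$ is distributed as $\|a\|_1Z$ (see~\cite{Indyk}). Integrating the density gives, for $s>0$ and $B\ge2$,
\begin{equation}\label{eq:cauchy}
\begin{gathered}
\Pr[Z>1]=\tfrac14,\qquad
\Pr[|Z|\le s]=\Pr[|Z|\ge 1/s]=\tfrac2\pi\arctan s\le\tfrac2\pi s,\\
\EX\big[|Z|\,\ind_{|Z|\le B}\big]=\tfrac1\pi\ln(1+B^2)\le\ln B.
\end{gathered}
\end{equation}
As in~\cite{HHMRV}, real arithmetic and random samples have unit cost. A standard Cauchy sample is the quotient of two independent standard Gaussian samples.

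\section{Expander Decomposition using Sign Cuts}

This section states the guarantees, reduces the decomposition to a cut procedure, and describes that procedure. Its analysis is in Appendix~\ref{sec:analysis}.

\begin{theorem}[Expander Decomposition]\label{thm:main}
There is a random-walk-based algorithm that, for a graph with $n$ vertices and $m$ edges and any $\phi\in(0,1]$, runs in time $\bigO(m\log^2n/\phi^2)$ and returns a vertex partition with $\bigO(\sqrt\phi\,m\log^{3/2}m)$ edges between different parts. With high probability the partition is a $\phi$-expander decomposition.
\end{theorem}

\begin{theorem}[Cut Procedure]\label{thm:cut}
Fix a constant $c>0$. On a piece of volume $M$ and for $\phi\le1/768$, Algorithm~\ref{alg:cut} runs in time $\bigO(M\log n/\phi^2)$ and has one of two outcomes:
\begin{enumerate}
\item \textsc{Balanced}$(S)$, where $M/256\le\vol(S)\le M/2$ and $\border(S)=\bigO(M\sqrt{\phi\log m})$.
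\item \textsc{Trimmed}$(A,L)$, where $L=V\setminus A$ may be empty, $\vol(L)\le2M/3$, and $\border(L)=\bigO(\phi\vol(L))$.
\end{enumerate}
The probability that the second outcome occurs and $G\{A\}$ is not a $\phi$-expander is at most $n^{-c}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\phi>1/768$, return the partition into single vertices, which cuts $m=\bigO(\sqrt\phi\,m)$ edges. Otherwise run the cut procedure. After \textsc{Balanced}$(S)$, recurse on $G\{S\}$ and $G\{\bar S\}$. After \textsc{Trimmed}$(A,L)$, output $A$ as a part and recurse on $G\{L\}$ if $L\ne\emptyset$.

Each piece has at most $255/256$ of the volume of its parent, so the recursion has $\bigO(\log m)$ levels. The pieces on one level have total volume at most $2m$. A level therefore takes time $\bigO(m\log n/\phi^2)$ and cuts $\bigO(m\sqrt{\phi\log m})$ edges. The vertex sets of the pieces are distinct and form a laminar family, so there are at most $2n$ calls. Hence all parts are $\phi$-expanders with probability at least $1-2n^{1-c}$.
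\end{proof}

\subsection{Finding Balanced Cuts}

We use the parameters
\[
T=\Big\lfloor\frac1{768\phi}\Big\rfloor,\qquad K=384\,T,\qquad
\varepsilon=\sqrt{\frac{\ln(64M)}{T}},\qquad k=\lceil256(c+2)\ln n\rceil.
\]
Thus $T$ and $K$ are $\Theta(1/\phi)$, $1/(2K)\ge\phi$, and $\varepsilon=\bigO(\sqrt{\phi\log m})$.

To sample a \emph{sign cut}, draw a vector $\xi\in\mathbb{R}^V$ of independent standard Cauchy values and an independent uniform time $t\in\{0,\dots,T-1\}$, and take
\[
S=\{v\in V:(P^t\xi)_v>0\}.
\]
Algorithm~\ref{alg:cut} samples $k$ sign cuts and discards those with too many edges. If one of the others is balanced, it is returned. Otherwise the algorithm collects in a set $R$ the vertices that are rarely on the smaller side.

\begin{algorithm}[ht]
\caption{Cut Procedure}\label{alg:cut}
\begin{algorithmic}[1]
\For{$i=1,\dots,k$}
  \State sample a sign cut and let $S_i$ be its side of smaller volume
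  \If{$\border(S_i)>128\,\varepsilon M$} $S_i\gets\emptyset$ \EndIf
\EndFor
\If{$\vol(S_i)\ge M/256$ for some $i$} \Return \textsc{Balanced}$(S_i)$ \EndIf
\State $R\gets\{v\in V: v\in S_i\text{ for at most }k/128\text{ indices }i\}$
\State $(A,L)\gets\textsc{Trim}(R,K)$
\State \Return \textsc{Trimmed}$(A,L)$
\end{algorithmic}
\end{algorithm}

We will see that $R$ then has at least half of the volume and, with high probability, is well linked in the following usual sense~\cite{CKS}.

\begin{definition}[Linked set]
A set $R\subseteq V$ is \emph{$\psi$-linked} if every $X\subseteq V$ satisfies
\[
\border(X)\ge\psi\cdot\min\{\vol(R\cap X),\vol(R\setminus X)\}.
\]
\end{definition}

\subsection{Trimming with Heights}

The trimming step maintains a partition of $V$ into an active set $A$ and a removed set $L$, and an integer \emph{height} $h_v\ge0$ for each $v\in A$. Think of each vertex $v$ as supplying $d_v$ units of flow, and of each $v\in R$ as absorbing up to $12d_v$ units. We write $\sigma(X)=12\vol(R\cap X)$. The flow into $v\in A$ from a neighbor $u$ is defined by
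\[
f(u,v)=\begin{cases}
\max\{-K,\min\{K,h_u-h_v\}\}&\text{if }u\in A,\\
K&\text{if }u\in L,
\end{cases}
\]
and the \emph{excess} of $v\in A$ is
\[
\ex(v)=d_v-\sigma(\{v\})+\sum_{u\in N(v)}f(u,v).
\]
Algorithm~\ref{alg:trim} raises vertices of positive excess. When a vertex gets too high, it is removed together with a level set of the heights.

\begin{algorithm}[ht]
\caption{\textsc{Trim}$(R,K)$}\label{alg:trim}
\begin{algorithmic}[1]
\State $A\gets V$, \ $L\gets\emptyset$, \ $h\gets0$, \ $\ell\gets K\lceil\log_2(2M)\rceil$
\While{some $v\in A$ has $\ex(v)>0$}
  \State $h_v\gets h_v+1$
  \If{$h_v=\ell K$}
    \State let $Y_j$ denote $\{u\in A:h_u\ge jK\}$ for $j=0,\dots,\ell$
    \State choose $j\in\{1,\dots,\ell\}$ with $\vol(Y_{j-1})\le(1+1/K)\vol(Y_j)$\label{line:level}
    \State move $Y_j$ from $A$ to $L$
  \EndIf
\EndWhile
\State \Return $(A,L)$
\end{algorithmic}
\end{algorithm}

\section{Conclusion}

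We obtained the random-walk-based expander decomposition of~\cite{HHMRV} from independent sign cuts, a vote, and a greedy trimming rule. Unbalanced cuts need no treatment during the walks, and every recursive step reduces the volume by a constant factor. We did not optimize the constants and make no claim about practical performance. The walks take only $\bigO(m\log^2n/\phi)$ time in total, so the second factor of $1/\phi$ in Theorem~\ref{thm:main} is due to the trimming rule alone.

\begin{thebibliography}{99}
\small

\bibitem{ADK} D.~Agassy, D.~Dorfman, and H.~Kaplan. Expander decomposition with fewer inter-cluster edges using a spectral cut player. In \emph{ICALP}, 2023.

\bibitem{BDKY} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin. Disorder, entropy and harmonic functions. \emph{Ann. Probab.} 43(5), 2015.

\bibitem{CKKKL} D.~Chakraborti, J.~Kim, J.~Kim, M.~Kim, and H.~Liu. Well-mixing vertices and almost expanders. arXiv:2108.12864, 2021.

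\bibitem{CKS} C.~Chekuri, S.~Khanna, and F.~B. Shepherd. Multicommodity flow, well-linked terminals, and routing problems. In \emph{STOC}, 2005.

\bibitem{CMPS} D.~Chen, S.~Meierhans, M.~Probst Gutenberg, and T.~Saranurak. Parallel and distributed expander decomposition: Simple, fast, and near-optimal. arXiv:2410.13451, 2024.

\bibitem{FWY} K.~Fountoulakis, D.~Wang, and S.~Yang. $p$-Norm flow diffusion for local graph clustering. In \emph{ICML}, 2020.

\bibitem{GT} A.~V. Goldberg and R.~E. Tarjan. A new approach to the maximum-flow problem. \emph{J. ACM} 35(4), 1988.

\bibitem{GRST} G.~Goranci, H.~R\"acke, T.~Saranurak, and Z.~Tan. The expander hierarchy and its applications to dynamic graph algorithms. In \emph{SODA}, 2021.

\bibitem{HHMRV} K.~Hanauer, M.~Henzinger, R.~M\"unk, H.~R\"acke, and M.~V\"otsch. Expander hierarchies for normalized cuts on graphs. In \emph{KDD}, 2024. Full version: arXiv:2406.14111.

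\bibitem{HMR} M.~Henzinger, R.~M\"unk, and H.~R\"acke. Better approximation for sparsest cut oracles with balance guarantees. arXiv:2612.34855, 2026.

\bibitem{HRW} M.~Henzinger, S.~Rao, and D.~Wang. Local flow partitioning for faster edge connectivity. In \emph{SODA}, 2017.

\bibitem{Indyk} P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM} 53(3), 2006.

\bibitem{KRV} R.~Khandekar, S.~Rao, and U.~Vazirani. Graph partitioning using single commodity flows. \emph{J. ACM} 56(4), 2009.

\bibitem{LNPS} J.~Li, D.~Nanongkai, D.~Panigrahi, and T.~Saranurak. Near-linear time approximations for cut problems via fair cuts. In \emph{SODA}, 2023.

\bibitem{LSH} P.~Li, G.~Samorodnitsky, and J.~Hopcroft. Sign stable projections, sign Cauchy projections and chi-square kernels. arXiv:1308.1009, 2013.

\bibitem{OSV} L.~Orecchia, S.~Sachdeva, and N.~K. Vishnoi. Approximating the exponential, the Lanczos method and an $\tilde O(m)$-time spectral algorithm for balanced separator. In \emph{STOC}, 2012.

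\bibitem{SW} T.~Saranurak and D.~Wang. Expander decomposition and pruning: Faster, stronger, and simpler. In \emph{SODA}, 2019.

\bibitem{ST} D.~A. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. In \emph{STOC}, 2004.

\bibitem{Vaughn} T.~Vaughn. Cut-matching with attenuation: Faster expander decompositions and approximate max flow. arXiv:2611.36753, 2026.

\end{thebibliography}

\appendix

\section{Analysis of the Cut Procedure}\label{sec:analysis}

The analysis rests on pairs of vertices whose walks hardly overlap. We first show that a set without such pairs is linked. We then show that a sign cut has few edges and yet separates any given such pair with constant probability. Finally, we analyze the trimming step and the vote.

\begin{definition}[Far pair]
Two vertices $u,v$ are \emph{far} if $\sum_{w\in V}\min\{P^t_{uw},P^t_{vw}\}\le1/16$ for every $t\in\{0,\dots,T-1\}$.
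\end{definition}

\begin{lemma}\label{lem:linked}
A set $R$ that contains no far pair is $1/(32T)$-linked.
\end{lemma}

\begin{proof}
Fix $X\subseteq V$. Let $q_v$ be the probability that the walk from $v$ uses an edge of $E(X,\bar X)$ within $T$ steps. A stationary walk uses a given non-loop edge in a given step with probability $1/M$. A union bound therefore gives
\[
\sum_{v}d_vq_v\le T\border(X).
\]
For $u\in X$, $v\notin X$, and $t<T$ we have
\[
\sum_w\min\{P^t_{uw},P^t_{vw}\}\le\sum_{w\notin X}P^t_{uw}+\sum_{w\in X}P^t_{vw}\le q_u+q_v.
\]
As $R$ contains no far pair, $q$ exceeds $1/32$ on all of $R\cap X$ or on all of $R\setminus X$. That set has volume at most $32\sum_vd_vq_v\le32\,T\border(X)$.
\end{proof}

\subsubsection*{Potential Decrease and Cut Size}

Our potential is the weighted $\ell_1$-norm $\|x\|=\sum_vd_v|x_v|$. It drops whenever values of opposite signs are averaged.

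\begin{lemma}\label{lem:size}
A sign cut $S$ has $\border(S)>128\,\varepsilon M$ with probability at most $1/32$.
\end{lemma}

\begin{proof}
For $x\in\mathbb{R}^V$ let $S(x)=\{v:x_v>0\}$ and $W(x)=\{v:|x_v|\le\varepsilon\}$. By the triangle inequality,
\[
\|x\|-\|Px\|\ \ge\ \sum_v\sum_{u\in N(v)}\frac{|x_u|+|x_v|-|x_u+x_v|}{2}
\ =\sum_{\{u,v\}\in E(S(x),\overline{S(x)})}2\min\{|x_u|,|x_v|\}.
\]
An edge of the cut either has an endpoint in $W(x)$ or contributes at least $2\varepsilon$ to the last sum. Hence
\[
\border(S(x))\le\vol(W(x))+\frac{\|x\|-\|Px\|}{2\varepsilon}.
\]
Apply this to $x=P^t\xi$ and average over $t$. The second term telescopes, which gives
\begin{equation}\label{eq:telescope}
\frac1T\sum_{t<T}\border(S(P^t\xi))\le\frac1T\sum_{t<T}\vol(W(P^t\xi))+\frac{\|\xi\|}{2\varepsilon T}.
\end{equation}

The rows of $P^t$ are probability vectors, so every entry of $P^t\xi$ is standard Cauchy. By~\eqref{eq:cauchy}, $\EX[\vol(W(P^t\xi))]\le\varepsilon M$ for each $t$. Let $\mathcal{E}$ be the event that $|\xi_v|\le64M$ for all $v$. Again by~\eqref{eq:cauchy}, $\mathcal{E}$ fails with probability at most $|V|/(64M)\le1/64$, and
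\[
\EX\big[\|\xi\|\,\ind_{\mathcal{E}}\big]\le M\ln(64M)=\varepsilon^2TM.
\]
Multiplying~\eqref{eq:telescope} by $\ind_{\mathcal{E}}$ and taking expectations yields $\EX[\border(S)\ind_{\mathcal{E}}]\le2\varepsilon M$. By Markov's inequality, $\border(S)>128\,\varepsilon M$ has probability at most $1/64+1/64$.
\end{proof}

\subsubsection*{Separating Far Pairs}

A set \emph{separates} two vertices if it contains exactly one of them.

\begin{lemma}\label{lem:separate}
A sign cut separates a given far pair $u,v$ with probability at least $1/16$.
\end{lemma}

\begin{proof}
Condition on $t$. Let $a$ be the entrywise minimum of rows $u$ and $v$ of $P^t$, and write these rows as $a+b$ and $a+b'$. Then $\eta=\|a\|_1\le1/16$, and $b,b'$ have disjoint supports and $\ell_1$-norm $1-\eta$. So $b^\top\xi$ and $b'^\top\xi$ are independent copies of $(1-\eta)Z$. With probability $2\cdot\frac14\cdot\frac14=\frac18$, one of them is above $1-\eta$ and the other is below $-(1-\eta)$.

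In that event $(a+b)^\top\xi$ and $(a+b')^\top\xi$ have opposite signs, unless $|a^\top\xi|\ge1-\eta$. The latter has probability at most $\Pr[|Z|\ge15]\le2/(15\pi)<1/16$.
\end{proof}

\subsubsection*{From a Linked Set to an Expander}

\begin{lemma}[Trimming]\label{lem:trim}
Let $\vol(R)\ge M/2$. Algorithm~\ref{alg:trim} runs in time $\bigO(MK^2\log(2M))$, and its output satisfies the following.
\begin{enumerate}
\item $\vol(L)\le2M/3$ and $\border(L)\le3\vol(L)/K$.
\item If $R$ is $(12/K)$-linked, then $G\{A\}$ is a $1/(2K)$-expander.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Running time.}
The index $j$ in Line~\ref{line:level} exists. Otherwise, since $v\in Y_\ell$, we would have $\vol(Y_0)>(1+1/K)^\ell\ge2M$. The removed set contains $v$, so every vertex is raised at most $\ell K$ times, and there are at most $|V|$ removals.

We store the excesses and a list of the active vertices of positive excess. We also keep the active vertices in buckets according to $\lfloor h_v/K\rfloor$, along with the volume of each bucket. Raising or removing a vertex $v$ then costs $\bigO(d_v)$, and finding $j$ costs $\bigO(\ell)$. The total is $\bigO(M\ell K)$, as claimed.

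\medskip
Both properties follow from one identity. Flows within a set $X\subseteq A$ cancel, so at all times
\begin{equation}\label{eq:sum}
\sum_{v\in X}\ex(v)=\vol(X)-\sigma(X)+K|E(X,L)|-f(X,A\setminus X),
\end{equation}
where $f(X,A\setminus X)$ is the sum of $f(u,v)$ over the edges with $u\in X$ and $v\in A\setminus X$.

\medskip
\emph{Property 1.}
Every active vertex $v$ of positive height has $\ex(v)\ge-d_v$. Indeed, its excess was positive before it was last raised, and that step lowered the excess by at most $d_v$. Raising or removing other vertices never lowers it.

Consider the moment just before a set $Y=Y_j$ is removed. Every edge from $Y$ to $A\setminus Y$ carries nonnegative flow out of $Y$. It carries exactly $K$ unless it ends in $Y_{j-1}\setminus Y_j$, and by the choice of $j$ at most $\vol(Y)/K$ edges end there. Thus
\[
f(Y,A\setminus Y)\ge K|E(Y,A\setminus Y)|-\vol(Y).
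\]
All heights in $Y$ are positive, so for $X=Y$ the left side of~\eqref{eq:sum} is at least $-\vol(Y)$. Together these give
\[
\sigma(Y)+K\big(|E(Y,A\setminus Y)|-|E(Y,L)|\big)\le3\vol(Y).
\]
The difference in parentheses is the change in $\border(L)$ caused by the removal. Summing over all removals, we obtain
\begin{equation}\label{eq:removed}
\sigma(L)+K\border(L)\le3\vol(L).
\end{equation}
This proves the bound on $\border(L)$. It also shows $\vol(R\cap L)\le\vol(L)/4$. Therefore $\frac34\vol(L)\le\vol(L\setminus R)\le M/2$, that is, $\vol(L)\le2M/3$.

\medskip
\emph{Property 2.}
At termination no excess is positive, and no edge carries more than $K$. So~\eqref{eq:sum} gives, for every $X\subseteq A$,
\begin{equation}\label{eq:kept}
\vol(X)+K|E(X,L)|\le\sigma(X)+K|E(X,A\setminus X)|.
\end{equation}
Take any cut of $G\{A\}$ and let $X$ be the side on which $R$ has smaller volume. Then $\vol(R\cap X)\le\vol(R\setminus X)$. Since $R$ is $(12/K)$-linked,
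\[
\sigma(X)\le K\border(X)=K|E(X,L)|+K|E(X,A\setminus X)|.
\]
Substituting into~\eqref{eq:kept} yields
\[
2K|E(X,A\setminus X)|\ge\vol(X)\ge\min\{\vol(X),\vol(A\setminus X)\}.\qedhere
\]
\end{proof}

\subsubsection*{The Vote}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Sampling the sign cuts takes time $\bigO(kTM)=\bigO(M\log n/\phi)$. A set returned as \textsc{Balanced} has the required volume and a border of at most $128\,\varepsilon M=\bigO(M\sqrt{\phi\log m})$.

If no such set is returned, then
\[
\frac{k}{128}\vol(V\setminus R)\le\sum_{i=1}^k\vol(S_i)\le\frac{kM}{256},
\]
so $\vol(R)\ge M/2$. Lemma~\ref{lem:trim} now gives the running time and the bounds on $L$.

It remains to bound the probability of error. Fix a far pair. Passing to the complement does not affect separation, so by Lemmas~\ref{lem:size} and~\ref{lem:separate} each of the independent sets $S_1,\dots,S_k$ separates the pair with probability at least $1/16-1/32=1/32$. The number of separating sets thus has mean $\mu\ge k/32$. By a Chernoff bound, it is at most $k/64\le\mu/2$ with probability at most $e^{-\mu/8}\le e^{-k/256}\le n^{-c-2}$.

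So with probability at least $1-n^{-c}$, every far pair is separated by more than $k/64$ of the sets. Suppose that this holds and that the algorithm computes $R$. Any two vertices of $R$ are separated by at most $k/128+k/128$ of the sets, so $R$ contains no far pair. By Lemma~\ref{lem:linked} it is linked with parameter $1/(32T)=12/K$. By Lemma~\ref{lem:trim}, $G\{A\}$ is a $1/(2K)$-expander, and $1/(2K)\ge\phi$.
\end{proof}

\subsection{The Original Cut Procedure Guarantee}\label{sec:original}

Theorem~2 of~\cite{HHMRV} follows as well. Put $\beta=\sqrt\phi/\log^{3/2}m$. That theorem asks, in time $\bigO(m\log n/\phi^2)$, either to certify that the input is a $\phi$-expander or to find a cut $(A,\bar A)$ with
\[
\border(A)=\bigO\big(\sqrt\phi\log^{3/2}m\big)\cdot\min\{\vol(A),\vol(\bar A)\}.
\]
The cut must satisfy one of two conditions: (a) both sides have volume $\Omega(\beta m)$, or (b) $\vol(\bar A)=\bigO(\beta m)$ and $A$ is a near $6\phi$-expander. The latter means that $\border(X)\ge6\phi\vol(X)$ for all $X\subseteq A$ with $\vol(X)\le\vol(A)/2$.

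If $6\phi\le1/768$, run Algorithm~\ref{alg:cut} with parameter $6\phi$. The outcome \textsc{Balanced} gives a cut of type (a). In the outcome \textsc{Trimmed}, except in the error event of Theorem~\ref{thm:cut}, $G\{A\}$ is a $6\phi$-expander, and in particular $A$ is a near $6\phi$-expander. If $L=\emptyset$, this certifies the input. Otherwise $\vol(L)\le2\vol(A)$ shows that $\border(A)=\bigO(\phi)\cdot\min\{\vol(A),\vol(L)\}$. The cut has type (a) if $\vol(L)\ge\beta m$, and type (b) if not.

If $6\phi>1/768$, every cut meets the bound on the border, so any balanced cut will do. All degrees in the input are at most $m$. Take a single vertex of degree at least $m/2$ if there is one, and otherwise add vertices until the volume reaches $m/2$. Both sides then have volume at least $m/2$.

\end{document}
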